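# Minibatch optimal transport concentrates like a sample mean; arbitrary weights and tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging optimal transport costs over minibatches is a standard way to compare large datasets. The deviation bounds of Fatras et al. (2021a) for this average require bounded or sub-Gaussian data and nearly uniform weights, and they deteriorate with the batch size. We remove these restrictions. For the exact and entropic costs, we bound every even moment of the deviation by the same moment of a weighted, randomly signed sum of independent variables. The constant does not depend on the dimension, the batch size, the weights or the regularization. The comparison is optimal for every choice of weights and every tail of the ground cost. With finitely many batches, it remains optimal for sampling with replacement, for uniform weights, and for the variance in all cases. We deduce a Gaussian leading term for unbounded data, a variance bound under a second moment of the cost, and a necessary and sufficient condition for convergence. We also give bounds for the Sinkhorn divergence and the Gromov–Wasserstein cost.

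## 1 Introduction

Optimal transport (OT) provides loss functions that respect the geometry of the data, but a transport problem between two large samples is expensive to solve. In practice one draws $k$ pairs of batches of size $m$ from $n$ weighted source and target points, and averages the $k$ transport costs. Write $\widetilde h^k$ for this estimator and $\overline h$ for its average over all batches.

The main deviation theorem of Fatras et al. (2021a) assumes a cost bounded by $M$ and weights at most $Dn^{-\gamma}$, with $\gamma>3/4$. For sampling without replacement it states that, with probability $1-\delta$,

$$
|\widetilde h^k-\mathbb E\overline h|\le M\Big(2D^2\sqrt m\,n^{3/2-2\gamma}+k^{-1/2}\Big)\sqrt{2\log(2/\delta)}. \tag{1}
$$

With replacement it requires $\gamma>1-1/(4m)$. A second theorem covers sub-Gaussian data. It applies only to $\overline h$, for large $n$ and at one confidence level, and it loses a power of $\log n$.

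We determine the correct dependence on the weights and the tails. When the target is a point mass, the minibatch loss is an ordinary weighted sample mean. We prove that this is the worst case, up to a constant, at every batch size. Full batches are allowed, so the result also applies to OT between weighted empirical measures.

For a bounded cost, the first term of (1) can be improved by the method of bounded differences, and we claim no novelty for that observation. The difficulty lies with unbounded costs, where the effect of moving a point depends on the partners that the optimal plan gives it. Our main step shows that large weights cannot systematically coincide with large effects.

Section 2 recalls the transport costs and earlier work. Section 3 gives an example and defines the estimators. Section 4 states the results, and the appendix contains the proofs.

## 2 Transport costs and earlier work

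**Wasserstein distance and entropic regularization.** Let $c\ge0$ be a continuous cost on $\mathbb R^d\times\mathbb R^d$. For $\varepsilon\ge0$, set

$$
W^\varepsilon(\mu,\nu)=\min_\pi\Big\{\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu)\Big\},
$$

where $\pi$ ranges over the couplings of $\mu$ and $\nu$. For $c=\|x-y\|^p$ with $p\ge1$, we have $W^0=W_p^p$. The Sinkhorn divergence is $S^\varepsilon(\mu,\nu)=W^\varepsilon(\mu,\nu)-\frac12W^\varepsilon(\mu,\mu)-\frac12W^\varepsilon(\nu,\nu)$.

**Gromov–Wasserstein cost.** Given continuous nonnegative costs $c_1,c_2$ within the two domains, set

$$
\mathcal{GW}(\mu,\nu)=\min_\pi\iint|c_1(x,x')-c_2(y,y')|^p\,d\pi(x,y)\,d\pi(x',y').
$$

**Concentration of empirical costs.** Weed and Bach (2019) apply bounded differences to bounded data. For $p=1$, martingale arguments extend to unbounded data, because moving a point changes the cost by at most its weight times the displacement (Dedecker and Fan, 2015). For uniform weights, del Barrio and Loubes (2019) and del Barrio et al. (2024) bound the variance under moment assumptions, using the Efron–Stein inequality and exchangeability. These are the closest predecessors of our theorem.

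Fournier and Guillin (2015), Lei (2020), Larsson et al. (2023) and Dedecker et al. (2026) give tail bounds for the distance between a measure and its own empirical version. Kato and Wang (2025) prove deviation inequalities for the empirical Gromov–Wasserstein cost, and note that the unbounded case with distinct marginals has received little attention.

**Minibatch losses.** Bounds of type (1) for uniform weights appear in Fatras et al. (2020) and, for unbalanced transport, in Fatras et al. (2021b). Maurer (2022) studies general incomplete U-statistics, and Minsker (2022) studies U-statistics of growing order. The bias of the minibatch loss is a separate question, treated for instance by Boïté et al. (2026).

## 3 Minibatch estimators

### 3.1 Motivating example: power-law weights

Give the $i$-th point a weight proportional to $i^{-s}$. Bound (1) applies only to bounded data with $s<1/4$, and its first term has order $\sqrt m\,n^{2s-1/2}$.

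Our results need only a square-integrable cost. For every $m$, they show that the worst-case standard deviation of $\overline h$ has order $n^{-1/2}$ when $s<1/2$, order $n^{s-1}$ when $1/2<s<1$, and order $1/\log n$ when $s=1$.

The usual proof moves one point and keeps the old plan. Here it would have to allow the heaviest source points to be matched with the most distant targets. Exchangeability excludes this for uniform weights, but it is no longer available.

### 3.2 Notations and definitions

Let $x_1,\dots,x_n\sim\alpha$ and $y_1,\dots,y_n\sim\beta$ be independent. The weights $a,b$ are deterministic elements of the simplex $\Sigma_n$. We write $a(I)=\sum_{i\in I}a_i$, $\mu_w=\sum_iw_i\delta_{x_i}$ and $\nu_w=\sum_jw_j\delta_{y_j}$. We use $|\cdot|_q$ for the $\ell_q$ norm of a vector and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The letter $K$ denotes an absolute constant that may change from line to line.

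**Definition 1 (Sampling schemes).** A source batch is a random vector $w\in\Sigma_n$, independent of the data, drawn in one of two ways.

- **(U), with replacement.** Draw $m$ indices independently from $a$. Let $w_i$ be the fraction of draws equal to $i$.
- **(W), without replacement,** for $m\le n$. Draw one index from $a$, and complete it uniformly to a set $I$ of size $m$. Let $w_i=a_i\mathbf 1_{i\in I}/a(I)$. Thus $\mathbb P(I)=a(I)/\binom{n-1}{m-1}$.

A target batch $w'$ is drawn independently from $b$ by the same scheme. The batches are *flat* under (U), and under (W) when $a$ and $b$ are uniform.

These are the schemes $(w^{\mathtt U},P^{\mathtt U})$ and $(w^{\mathtt W},P^{\mathtt W})$ of Fatras et al. (2021a). Both satisfy $\mathbb Ew=a$.

**Definition 2 (Estimators).** For a kernel $h$ and independent pairs of batches $(w^l,w'^l)$, set

$$
\overline h=\mathbb E_{w,w'}\,h(\mu_w,\nu_{w'}),\qquad \widetilde h^k=\frac1k\sum_{l=1}^kh(\mu_{w^l},\nu_{w'^l}).
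$$

The *realized weights* are $\widehat a=\frac1k\sum_lw^l$ and $\widehat b=\frac1k\sum_lw'^l$.

**Definition 3 (Reference norm).** An *envelope* is a pair of continuous functions $\phi,\psi\ge0$ with $c(x,y)\le\phi(x)+\psi(y)$ on the supports. Put $\xi=\phi(x_1)+\psi(y_1)$. For a possibly random vector $z$, define

$$
\|z\|_{\xi,q}=\Big\|\sum_i\sigma_iz_i\xi_i\Big\|_q .
$$

Here the $\sigma_i$ are uniform signs and the $\xi_i$ are copies of $\xi$, all independent of each other and of $z$.

**Remark (Euclidean costs).** For $c=\|x-y\|^p$, the triangle inequality gives

$$
c(x,y)\le3^{p-1}\big(\mathbb Ec(x,y_1)+\mathbb Ec(x_1,y_1)+\mathbb Ec(x_1,y)\big).
$$

By Jensen's inequality, the upper bounds below for $W^\varepsilon$ therefore also hold with $\xi=\|x_1-y_1\|^p$ and an extra factor $3^p$.

## 4 Statistical properties

### 4.1 Concentration bound

**Theorem 1 (Deviation bound for arbitrary weights and tails).** *Let $h=W^\varepsilon$ with $\varepsilon\ge0$. Let $q\ge2$ be an even integer with $\|\xi\|_q<\infty$. The following hold for all $d,n,m,k,a,b$ and both schemes.*

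*(i) The complete estimator satisfies*

$$
\|\overline h-\mathbb E\overline h\|_q\le K\big(\|a\|_{\xi,q}+\|b\|_{\xi,q}\big). \tag{2}
$$

*(ii) If the batches are flat, or if $q=2$, then*

$$
\|\widetilde h^k-\mathbb E\overline h\|_q\le K\big(\|\widehat a\|_{\xi,q}+\|\widehat b\|_{\xi,q}\big). \tag{3}
$$

*(iii) In all cases, (3) holds with $\widehat a,\widehat b$ replaced by the frequency vectors of $k$ independent draws from $a$ and from $b$.*

The proof inserts the source points from lightest to heaviest and records the gain per unit of mass at each step. Transport has diminishing returns, so a location that offers a large gain to a heavy point also offered it to the earlier, lighter ones. The total gain is limited by the tail of $\xi$. Hence the light points cannot often have landed on such locations, and these locations must be rare.

The comparison cannot be improved for any weights or any tail.

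**Proposition 2 (Optimality).** *Fix $p,\varepsilon,q,n,m,k,a,b$, a scheme, and a variable $\zeta\ge0$ in $L^q$. For $c=|x-y|^p$, there are distributions on $\mathbb R$ such that $c(x_1,y_1)$ is stochastically dominated by $\zeta$ and*

$$
\|\widetilde h^k-\mathbb E\overline h\|_q\ge\tfrac14\big(\|\widehat a\|_{\zeta,q}+\|\widehat b\|_{\zeta,q}\big).
$$

*The same holds for $\overline h$, with $a,b$ in place of $\widehat a,\widehat b$.*

*Proof.* Take $\beta=\delta_0$ and $x_i=\big(\frac{1+\sigma_i}2\zeta_i\big)^{1/p}$. The only coupling is the product, so

$$
\widetilde h^k=\tfrac12\sum_i\sigma_i\widehat a_i\zeta_i+\tfrac12\sum_i\widehat a_i\zeta_i .
$$

Reversing all signs preserves its law. The triangle inequality then gives the lower bound $\frac12\|\widehat a\|_{\zeta,q}$. Exchange source and target and keep the better example. The same argument applies to $\overline h$. ∎

To make the bounds explicit, let $N=km$ for flat batches and $N=k$ otherwise. Set

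$$
v=|a|_2^2+|b|_2^2+1/N,\qquad\tau=\max(|a|_\infty,|b|_\infty,1/N).
$$

**Corollary 3 (Explicit rates).** *Let $h=W^\varepsilon$, $\delta\in(0,1)$ and $t=\log(2/\delta)$.*

*(a) For even $q$,*

$$
\|\widetilde h^k-\mathbb E\overline h\|_q\le K\big(\sqrt{qv}\,\|\xi\|_2+q\,v^{1/q}\tau^{1-2/q}\|\xi\|_q\big).
$$

*(b) If $\xi\le M$, then $|\widetilde h^k-\mathbb E\overline h|\le KM\sqrt{vt}$ with probability at least $1-\delta$.*

*(c) If $\|\xi\|_r\le Mr^\theta$ for some $\theta\ge0$ and all $r\ge2$, then with probability at least $1-\delta$,*

$$
|\widetilde h^k-\mathbb E\overline h|\le K_\theta M\big(\sqrt{vt}+\tau\,t^{1+\theta}\big).
$$

*(d) Take $c=\|x-y\|^p$ and any sequence of parameters $n,m,k,a,b$. Then $\mathbb E|\widetilde h^k-\mathbb E\overline h|\to0$ for all $\alpha,\beta$ with finite $p$-th moments if and only if $\mathbb E|\widehat a|_2^2+\mathbb E|\widehat b|_2^2\to0$.*

**Bounded data.** Under the weight condition of (1), we have $v\le2Dn^{-\gamma}+1/N$. The term $D^2\sqrt m\,n^{3/2-2\gamma}$ thus becomes $\sqrt D\,n^{-\gamma/2}$, for every $\gamma>0$ and both schemes. This is never larger, since necessarily $Dn^{1-\gamma}\ge1$.

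**Unbounded data.** Sub-Gaussian data satisfy (c) with $\theta=p/2$. The leading term is then the same as for bounded data, for every $n$ and every confidence level. Moments of order $2p$ suffice for a variance of order $v$, by (a) with $q=2$.

### 4.2 Other kernels

For $S^\varepsilon$, we also require $c(x,x')\le\phi(x)+\phi(x')$ and $c(y,y')\le\psi(y)+\psi(y')$. For $\mathcal{GW}$, we require only these two inequalities, with $c_1^p$ and $c_2^p$ in place of $c$. Let $u_j$ be the uniform vector in $\Sigma_j$.

**Theorem 4 (Sinkhorn and Gromov–Wasserstein kernels).** *Let $h\in\{S^\varepsilon,\mathcal{GW}\}$ and $n_0=\lceil1/\max(|a|_\infty,|b|_\infty)\rceil$. Parts (i) and (iii) of Theorem 1, and part (ii) for flat batches, hold with $K\|u_{n_0}\|_{\xi,q}$ added on the right. Corollary 3(b) holds unchanged. Corollary 3(a) and (c) hold with $\tau$ in place of $v$.*

For uniform weights the added term only changes the constant.

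**Remark (Limits).** For scheme (W) with nonuniform weights and $q\ge4$, we prove (iii) but not (3). Part (iii) is still sharp in the worst case. Indeed, if $a$ and $b$ are padded with enough zeros, each batch contains a single point of positive weight with high probability.

The rooted kernel $W_p$ with $p>1$ is excluded because the comparison fails for it. Take $\alpha=\mathrm{Bernoulli}(1/n)$, $\beta=\delta_0$ and a full uniform batch. The standard deviation has order $n^{-1/p}$, whereas the reference norm for $\xi=|x_1|$ and $q=2$ equals $1/n$.

## 5 Conclusion

In the worst case over distributions with a given tail of the cost, the complete minibatch loss fluctuates like a weighted sample mean. This holds at every batch size, without compact supports or local conditions on the weights. Two questions remain: the higher moments in (3) for nonuniform sampling without replacement, and whether the added term in Theorem 4 is needed.

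## Appendix

**Outline.**

- A.1 reduces deviations to randomly signed sums.
- A.2 separates the weights from the gains.
- A.3 proves diminishing returns for transport.
- A.4 treats the complete estimator.
- A.5 treats the incomplete estimator.
- A.6 proves Corollary 3 and Theorem 4.

### A.1 Preliminaries

For the moment bounds we may assume that $\alpha$ and $\beta$ have finite supports. To see this, choose finitely valued maps $T_l$ of the support of $\alpha$ into itself with $T_lx\to x$ and $\phi\circ T_l\le\phi+1$, and do the same for $\beta$. The kernels are continuous in the points. For fixed $n,m,k$, both sides of each bound converge by dominated convergence.

For deterministic $z$, both $\|\sum_i\sigma_iz_i\|_q$ and $\|z\|_{\xi,q}$ are seminorms invariant under permutations and sign changes. They are therefore monotone under weak majorization of nonnegative vectors, that is, comparison of the sums of the $j$ largest entries for all $j$. The reference norm increases with $\xi$, and $\mathbb E\xi\,\|\sum_i\sigma_iz_i\|_q\le\|z\|_{\xi,q}$ by Jensen's inequality.

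Define

$$
\omega(s)=\inf_{u\ge0}\{us+\mathbb E(\xi-u)_+\}=\int_0^\infty\min\{s,\mathbb P(\xi>t)\}\,dt .
$$

This function is concave and nondecreasing, with $\omega(0)=0$ and $\omega\le\mathbb E\xi$. For $s\le1$ it is the integral over $[0,s]$ of the decreasing rearrangement of $\xi$. Hardy's inequality gives, for $r\ge2$,

$$
\int_0^1\Big(\frac{\omega(s)}s\Big)^rds\le\Big(\frac r{r-1}\Big)^r\mathbb E\xi^r\le4\,\mathbb E\xi^r. \tag{4}
$$

Call a nonnegative vector function $\Delta$ a *certificate* for $F$ if, for all $z,z'$,

$$
F(z')\ge F(z)-\sum_{i:\,z_i'\ne z_i}\Delta_i(z).
$$

The next lemma combines Talagrand's convex distance with the moment recursion of Boucheron et al. (2005).

**Lemma 5 (Certificates).** *Let $Z$ have independent, finitely valued coordinates, and let $\Delta$ be a certificate for $F$. For even $q$,*

$$
\|F(Z)-\mathbb EF(Z)\|_q\le K\Big\|\sum_i\sigma_i\Delta_i(Z)\Big\|_q .
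$$

*Proof.* Let $\chi(z)$ be the minimum of $|\Delta'|_1+\sqrt q\,|\Delta''|_2$ over nonnegative decompositions $\Delta(z)=\Delta'+\Delta''$. Hitczenko (1993) proves that $\chi(z)\le K\|\sum_i\sigma_i\Delta_i(z)\|_q$. It therefore suffices to bound $\|F-F_0\|_q$ by $KT$, where $F_0$ is a median and $T=\|\chi(Z)\|_q$. We may assume $T>0$.

For a set $A$, let $\rho(z,A)$ be the least Euclidean norm of $(\lambda\{z':z_i'\ne z_i\})_i$ over probability measures $\lambda$ on $A$. Talagrand (1995) proves that $\mathbb P(A)\,\mathbb Ee^{\rho(Z,A)^2/4}\le1$. Averaging the certificate inequality over $\lambda$ gives

$$
F(z)\le\max_AF+\chi(z)\max\{1,\rho(z,A)/\sqrt q\}. \tag{5}
$$

*Lower tail.* The event $\{F\ge F_0,\ \chi\le2T\}$ has probability at least $1/4$. For $u>1$, (5) shows that its points are at distance at least $u\sqrt q$ from $\{F\le F_0-2Tu\}$. The latter set thus has probability at most $4e^{-qu^2/4}$. Integrating gives $\|(F_0-F)_+\|_q\le KT$.

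*Upper tail.* Put $f=(F-F_0)_+$. Applying (5) with $A=\{F\le F_0\}$, and then Hölder's inequality, gives $\|f\|_{q/2}\le KT$.

To pass from $q/2$ to $q$, we use the tensorization inequality of Latała and Oleszkiewicz (2000). For $H\ge0$ and $1<s\le2$, it states that

$$
\mathbb EH^s-(\mathbb EH)^s\le\sum_i\mathbb E\big[H^s-(\mathbb E_iH)^s\big],
$$

where $\mathbb E_i$ integrates coordinate $i$. Take an integer $r\in(q/2,q]$, $H=f^{r-1}$ and $s=r/(r-1)$. Let $f_i$ be the minimum of $f$ over coordinate $i$, so that $0\le f-f_i\le\Delta_i$.

Bound $(\mathbb E_iH)^s$ below by the tangent at $f_i^{r-1}$. Writing $f_i=(1-u)f$, the $i$-th term is then at most the expectation of

$$
f^r\,\frac{ru-1+(1-u)^r}{r-1}\le f^r\min\{u,ru^2/2\}\le\min\{\Delta_if^{r-1},\ r\Delta_i^2f^{r-2}/2\}.
$$

Each $\Delta_i$ is at most $2\Delta_i'$ or at most $2\Delta_i''$. The sum over $i$ is therefore at most $2\chi f^{r-1}+2\chi^2f^{r-2}$. By Hölder's inequality,

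$$
\|f\|_r^r\le\|f\|_{r-1}^r+2T\|f\|_r^{r-1}+2T^2\|f\|_r^{r-2}.
$$

Hence $\|f\|_r\le\max\{8T,2^{1/r}\|f\|_{r-1}\}$. Iterating gives $\|f\|_q\le2\max\{8T,\|f\|_{q/2}\}\le KT$. ∎

**Lemma 6 (Empirical tails).** *Let*

$$
R_Y=\sup_{u\ge0}\big\{\nu_b((\psi-u)_+)-\beta((\psi-u)_+)\big\}.
$$

*Then $0\le R_Y\le\nu_b(\psi)$ and $\|R_Y\|_q\le4\|b\|_{\xi,q}$. The analogous source quantity satisfies $\|R_X\|_q\le4\|a\|_{\xi,q}$.*

*Proof.* Letting $u\to\infty$ gives $R_Y\ge0$, and $R_Y\le\nu_b(\psi)$ is immediate. By symmetrization,

$$
\|R_Y\|_q\le2\Big\|\sup_u\Big|\sum_j\sigma_jb_j(\psi(y_j)-u)_+\Big|\Big\|_q .
$$

Condition on the data and sort the positive values $\psi(y_j)$ in decreasing order. The ratios $(\psi(y_j)-u)_+/\psi(y_j)$ are nonincreasing and lie in $[0,1]$. By Abel summation, the supremum is at most the largest absolute partial sum of the terms $\sigma_jb_j\psi(y_j)$. Doob's inequality costs a further factor of at most 2. ∎

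### A.2 Separating weights from gains

**Lemma 7 (Small weights).** *Let $0<\lambda\le1$, $R\ge0$ and $J=\lceil1/\lambda\rceil$. Let $z\ge0$ be a deterministic vector in which any $j$ entries sum to at most $\omega(j\lambda)+R$, for every $j$. Then*

$$
\Big\|\sum_i\sigma_iz_i\Big\|_q\le4\|u_J\|_{\xi,q}+R .
$$

*Proof.* A binomial variable $B$ satisfies $\mathbb E\min(j,B)\ge\frac12\min(j,\mathbb EB)$. By monotonicity it suffices to check this when $\mathbb EB\le j$, and there it follows from $\min(j,B)\ge B-B(B-1)/(2j)$.

Let $\xi_{(1)}\ge\dots\ge\xi_{(J)}$ be the order statistics of $J$ copies of $\xi$. Apply the bound to the number of copies exceeding $t$, and integrate in $t$. For $j\le J$ this gives

$$
\frac1J\sum_{i\le j}\mathbb E\xi_{(i)}\ge\tfrac12\,\omega(j/J)\ge\tfrac14\,\omega(j\lambda),
$$

since $\lambda\le2/J$. So $z$ is weakly majorized by the vector $\frac4J(\mathbb E\xi_{(i)})_i$ with $R$ added to its first entry. The triangle inequality and Jensen's inequality finish the proof. ∎

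The following lemma is the main step.

**Lemma 8 (Arbitrary weights).** *Let $0<a_1\le\dots\le a_n$ sum to one. Let $g_i,g_i'$ be nonnegative random functions determined by $x_1,\dots,x_{i-1}$. Assume that:*

1. *$g_i\le g_j'$ pointwise whenever $j<i$;*
2. *for every index set $T$, both $\sum_{i\in T}a_ig_i(x_i)$ and $\sum_{i\in T}a_ig_i'(x_i)$ are at most $\omega(a(T))$.*

*Then, for even $q$,*

$$
\Big\|\sum_i\sigma_ia_ig_i(x_i)\Big\|_q\le16\,\|a\|_{\xi,q}.
$$

*Proof.* Let $i_0$ be the first index with $a_1+\dots+a_{i_0}\ge1/2$. Put $\lambda=a_{i_0}$ and $J=\lceil1/\lambda\rceil$. Call $i$ *light* if $i\le i_0$, and *heavy* otherwise.

*Light indices.* By assumption 2 and Lemma 7, they contribute at most $4\|u_J\|_{\xi,q}$. The weights that are at least $\lambda$ have total mass at least $1/2$, so the $j$ largest weights sum to at least $\min(j\lambda,1/2)$. Thus $u_J$ is weakly majorized by $2a$, and the light contribution is at most $8\|a\|_{\xi,q}$.

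*Locations with a large gain are rare.* For $s\ge0$, let $\eta(s)$ be the length of $\{u\in(0,1]:\omega(u)/u>s\}$. Since $\omega(u)/u$ is nonincreasing, assumption 2 implies

$$
a\{i:g_i(x_i)>s\}\le\eta(s),\qquad a\{i:g_i'(x_i)>s\}\le\eta(s). \tag{6}
$$

Set $g_*=\min_{j\le i_0}g_j'$, $P(s)=\alpha\{g_*>s\}$ and $P_j(s)=\alpha\{g_j'>s\}$. We have $1-e^{-t}\ge t/2$ on $[0,1]$, so successive conditioning gives

$$
\mathbb E\exp\Big(\sum_{j\le i_0}\frac{a_j}\lambda\Big[\frac{P_j(s)}2-\mathbf 1\{g_j'(x_j)>s\}\Big]\Big)\le1 .
$$

The light mass is at least $1/2$, and $P_j\ge P$ for light $j$. Together with (6), this yields $\mathbb Ee^{P(s)/(4\lambda)}\le e^{\eta(s)/\lambda}$. Hence $P(s)$ exceeds $4\eta(s)+4\lambda t$ with probability at most $e^{-t}$. For every integer $r\ge1$, it follows that

$$
\|P(s)\|_r\le4\big(\eta(s)+r\lambda\big). \tag{7}
$$

*Heavy indices.* Take distinct heavy indices $i_1,\dots,i_r$ and thresholds $s_1,\dots,s_r\ge0$. We claim that

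$$
\mathbb P\big(g_{i_l}(x_{i_l})>s_l\text{ for all }l\big)\le\prod_{l=1}^r16\,\eta(s_l). \tag{8}
$$

Relabel so that $s_1\ge\dots\ge s_r$. On the event, $l$ heavy indices have gain above $s_l$. So if the event has positive probability, (6) forces $l\lambda\le\eta(s_l)$ for each $l$.

The heavy points are independent of $g_*$, and $g_{i_l}\le g_*$ by assumption 1. By Hölder's inequality and (7), the probability is at most

$$
\mathbb E\prod_lP(s_l)\le\prod_l4\big(\eta(s_l)+r\lambda\big)\le\prod_l4\eta(s_l)\Big(1+\frac rl\Big).
$$

Since $\prod_l(1+r/l)=\binom{2r}r\le4^r$, this proves (8).

Integrate (8) over the thresholds and use (4). For exponents $q_l\ge2$,

$$
\mathbb E\prod_lg_{i_l}(x_{i_l})^{q_l}\le\prod_l64\,\mathbb E\xi^{q_l}\le\prod_l\mathbb E(8\xi)^{q_l}.
$$

Now expand the $q$-th power of the signed sum over heavy indices. Only even exponents survive, and their coefficients are nonnegative. Comparing term by term bounds the heavy contribution by $8\|a\|_{\xi,q}$. ∎

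### A.3 Diminishing returns

Fix a finitely supported probability measure $\nu$. Define the gain $\kappa(x,y)=\phi(x)+\psi(y)-c(x,y)\ge0$. For a measure $\mu$ of mass $|\mu|\le1$, set

$$
G_\nu(\mu)=\max\int\big[\pi_x(\kappa(x,\cdot))-\varepsilon\,\mathrm{KL}(\pi_x|\nu)\big]\,d\mu(x).
$$

The maximum is over probability kernels $\pi_x$ on the support of $\nu$ with $\int\pi_x\,d\mu\le\nu$. When $|\mu|=1$,

$$
W^\varepsilon(\mu,\nu)=\mu(\phi)+\nu(\psi)-G_\nu(\mu). \tag{9}
$$

Part (b) of the next lemma is a form of the substitutes property of Shapley (1962), proved by the lattice argument of Topkis (1978). For the use of submodularity in concentration with bounded increments, see Vondrák (2010).

**Lemma 9.** *The function $G=G_\nu$ has the following properties.*

*(a) $G(0)=0$, and $0\le G(\mu)\le\mu(\phi)+u|\mu|+\nu((\psi-u)_+)$ for all $u\ge0$.*

*(b) $G$ is concave, and $\partial G(x;\mu,t)=[G(\mu+t\delta_x)-G(\mu)]/t$ is nonincreasing in both $\mu$ and $t$.*

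*(c) If $\mu\le\mu'$ and $|\mu'|=1$, then $G(\mu')\ge|\mu|\,G(\mu)$.*

*Proof.* (a) The choice $\pi_x=\nu$ gives the lower bound. For the upper bound, drop the entropy and use $\kappa\le\phi+u+(\psi-u)_+$.

(b) Finite-dimensional convex duality gives

$$
G(\mu)=\inf_{f\ge0}\Big\{\nu(f)+\int V_x(f)\,d\mu(x)\Big\},\qquad V_x(f)=\varepsilon\log\nu\big(e^{(\kappa(x,\cdot)-f)/\varepsilon}\big).
$$

For $\varepsilon=0$, read $V_x(f)=\max_y(\kappa(x,y)-f(y))$. In particular $G$ is concave.

Each $V_x$ is nonincreasing and satisfies $V_x(f\vee f')+V_x(f\wedge f')\le V_x(f)+V_x(f')$. Indeed, the two integrals on the left have the same sum as those on the right and are further apart, and the logarithm is concave. The case $\varepsilon=0$ follows by taking a limit.

Let $f,f'$ be nearly optimal for $\mu+\lambda$ and $\mu+\lambda'$, where $\lambda,\lambda'\ge0$. Use $f\vee f'$ for $\mu+\lambda+\lambda'$ and $f\wedge f'$ for $\mu$. This gives

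$$
G(\mu+\lambda+\lambda')+G(\mu)\le G(\mu+\lambda)+G(\mu+\lambda'),
$$

which is monotonicity in $\mu$. Monotonicity in $t$ follows from concavity.

(c) Let $s=|\mu|>0$, and let $\pi_x$ be optimal for $\mu$. Write $\overline\pi=\frac1s\int\pi_x\,d\mu$ and $\nu=s\overline\pi+\lambda$, where $\lambda\ge0$ has mass $1-s$. Transport $\mu$ by the kernel $s\pi_x+\lambda$, and transport $\mu'-\mu$ by the constant kernel $\nu$.

The second marginal is $\nu$, and the gain is at least $s$ times the old gain. By joint convexity of relative entropy,

$$
\int\mathrm{KL}(s\pi_x+\lambda\,|\,\nu)\,d\mu\le s\int\mathrm{KL}(\pi_x|\overline\pi)\,d\mu\le s\int\mathrm{KL}(\pi_x|\nu)\,d\mu .
$$

Merging the two kernels at a shared atom can only decrease the entropy. ∎

We record two consequences. Let $G$ be an average of functions $G_\nu$, and suppose that $G(\mu)\le\mu(\phi)+\omega(|\mu|)$. Properties (b) and (c) survive averaging. For $w\ge0$ of total mass at most one, put

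$$
e(x;\mu,t)=\big(\partial G(x;\mu,t)-\phi(x)\big)_+,\qquad e_i^w(x)=e\Big(x;\sum_{l<i}w_l\delta_{x_l},\,w_i\Big),
$$

with $e_i^w=0$ if $w_i=0$. Telescoping and (b) give the greedy inequality of Edmonds (1970):

$$
G\Big(\sum_{i\in T}w_i\delta_{x_i}\Big)\ge\sum_{i\in T}w_i\,\partial G\Big(x_i;\sum_{l<i}w_l\delta_{x_l},w_i\Big),
$$

with equality when $T$ contains all indices. Applying it to the indices of $T$ with $e_i^w(x_i)>0$ yields

$$
\sum_{i\in T}w_ie_i^w(x_i)\le\omega(w(T)). \tag{10}
$$

Next let $w\in\Sigma_n$, and let $\mu'\ge\sum_{i\notin T}w_i\delta_{x_i}$ be a probability measure. Applying the greedy inequality to the complement of $T$, and then (c), yields

$$
G(\mu')\ge G(\mu_w)-\sum_{i\in T}w_i\big(G(\mu_w)+\phi(x_i)+e_i^w(x_i)\big). \tag{11}
$$

### A.4 Deviation between the complete estimator and its mean

We prove Theorem 1(i). We have $\overline h-\mathbb E\overline h=(\overline h-\mathbb E_X\overline h)+\mathbb E_X(\overline h-\mathbb E_Y\overline h)$. By symmetry it suffices to bound $\|\overline h-\mathbb E_X\overline h\|_q$. Fix the target data and sort $a$ in increasing order.

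**Step 1: truncation.** Choose $L\ge0$ with $\nu_b((\psi-L)_+)=R_Y$. Put $\psi'=\psi\wedge L$ and $c'=c\wedge(\phi+\psi')$.

Then $0\le c-c'\le(\psi-L)_+$. Since $\mathbb Ew'=b$, replacing $c$ by $c'$ lowers $\overline h$ by an amount in $[0,R_Y]$, whatever the source data. By Lemma 6, this costs at most $4\|b\|_{\xi,q}$.

By the definition of $R_Y$, we have $\nu_b((\psi'-u)_+)\le\mathbb E(\xi-u)_+$ for all $u\ge0$. Build $G=\mathbb E_{w'}G_{\nu_{w'}}$ from $c',\phi,\psi'$. Lemma 9(a) gives $G(\mu)\le\mu(\phi)+\omega(|\mu|)$. By (9), the truncated estimator equals

$$
\mu_a(\phi)+\nu_b(\psi')-F,\qquad F=\mathbb E_wG(\mu_w).
$$

By symmetrization, the deviation of $\mu_a(\phi)$ has norm at most $2\|a\|_{\xi,q}$. It remains to treat $F$.

**Step 2: a certificate.** Points with $a_i=0$ do not affect $F$. For the others, define

$$
g_i=\frac1{a_i}\mathbb E_w\big[w_ie_i^w\big],\qquad g_i'=\frac1{a_i}\mathbb E_w\big[w_ie_i^{w/2}\big].
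$$

These functions are determined by $x_1,\dots,x_{i-1}$. We have $G(\mu_w)\le\mu_w(\phi)+\mathbb E\xi$, so by (11) the function $F$ has the certificate

$$
\Delta_i=a_i\big(\phi(x_i)+\mathbb E\xi\big)+\sum_j\mathbb E[w_iw_j]\,\phi(x_j)+a_ig_i(x_i).
$$

The first part has a signed sum of norm at most $2\|a\|_{\xi,q}$.

In the second part, replacing each $\phi(x_j)$ by its mean gives norm at most $\|a\|_{\xi,q}$. The centered remainder has coefficients $\sum_i\sigma_i\mathbb E[w_iw_j]$, of absolute value at most $a_j$. Conditioning on the signs and symmetrizing bounds its norm by $2\|a\|_{\xi,q}$.

For the third part we check the assumptions of Lemma 8. By (10) and concavity of $\omega$,

$$
\sum_{i\in T}a_ig_i(x_i)\le\omega(a(T)),\qquad\sum_{i\in T}a_ig_i'(x_i)\le2\omega(a(T)).
$$

We will show that

$$
g_i\le g_j'+2\,\mathbb E\xi\qquad\text{for }j<i. \tag{12}
$$

**Step 3: proof of (12) with replacement.** Let $(N_l)$ be the counts of $m-1$ independent draws from $a$. Weighting by $w_i/a_i$ amounts to conditioning the first draw to equal $i$. Hence

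$$
g_i(x)=\mathbb E\,e\Big(x;\frac1m\sum_{l<i}N_l\delta_{x_l},\frac{1+N_i}m\Big).
$$

By Lemma 9(b), this can only increase if the sum is restricted to $l<j$. Given $(N_l)_{l<j}$, the count $N_j$ is stochastically smaller than $N_i$, since $a_j\le a_i$. Replacing $N_i$ by $N_j$ can therefore only increase it again. Thus $g_i\le g_j\le g_j'$.

**Step 4: proof of (12) without replacement.** Write $w^I$ for the weights of the set $I$. For $i\in I$ we have $\mathbb P(I)w_i^I=a_i/\binom{n-1}{m-1}$. So $g_i$ and $g_i'$ are uniform averages over the sets containing $i$.

Match each $I\ni i$ with the set $I'\ni j$ obtained by transposing $i$ and $j$. There are two cases.

- If $w_i^I>1/2$, then $e_i^{w^I}\le e(\cdot\,;0,w_i^I)\le\omega(w_i^I)/w_i^I\le2\,\mathbb E\xi$.
- If $w_i^I\le1/2$, then $a(I')\ge a(I)/2$. Thus $w_l^{I'}/2\le w_l^I$ for $l<j$, and $w_j^{I'}/2\le w_i^I$. Lemma 9(b) gives $e_i^{w^I}\le e_j^{w^{I'}/2}$.

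Averaging over $I$ proves (12).

**Step 5: conclusion.** Apply Lemma 8 to $(g_i-2\mathbb E\xi)_+$ and $g_i'$, with $2\xi$ in place of $\xi$. It gives $\|\sum_i\sigma_ia_ig_i(x_i)\|_q\le34\|a\|_{\xi,q}$. Lemma 5 then bounds the deviation of $F$ by $K\|a\|_{\xi,q}$, for every value of the target data. This proves (2). ∎

### A.5 Deviation between the incomplete and complete estimators

Jensen's inequality gives $\|a\|_{\xi,q}\le\|\widehat a\|_{\xi,q}$, and likewise for $b$ and for the frequency vectors in (iii). So it remains to bound $\widetilde h^k-\overline h$.

**A certificate from the optimal plan.** Call the $2m$ positions in a pair of batches *slots*. Each of $W^\varepsilon(\mu,\nu)$, $W^\varepsilon(\mu,\mu)$, $W^\varepsilon(\nu,\nu)$ and $\mathcal{GW}(\mu,\nu)$ has the form

$$
h=\min_\Gamma\Big\{\int C\,d\Gamma+\Omega(\Gamma)\Big\}.
$$

Here $\Gamma$ is a law on $r\le4$ slots $(s_1,\dots,s_r)$, and each marginal equals the source or the target slot weights. For $\mathcal{GW}$ we have $\Gamma=\pi\otimes\pi$. The feasible set and the penalty $\Omega\ge0$ depend only on the slot weights. If $E_s$ is the envelope value of the point in slot $s$, then $0\le C\le\sum_uE_{s_u}$.

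The quantity $\Lambda=\int\sum_uE_{s_u}\,d\Gamma$ does not depend on $\Gamma$. The product coupling shows that $0\le h\le\Lambda$. Now $\Lambda-h$ is the maximum over $\Gamma$ of the integral of a nonnegative function, minus $\Omega(\Gamma)$. Keeping the optimal $\Gamma$ when points change shows that both $\Lambda-h$ and $\Lambda$ have the certificate

$$
\Delta_s=\sum_{u,u'\le r}\int\mathbf 1\{s_u=s\}\,E_{s_{u'}}\,d\Gamma . \tag{13}
$$

**Flat batches.** Condition on the data. Under (U), the $2km$ slot indices are independent, so Lemma 5 applies to the averages of $\Lambda$ and $\Lambda-h$ over the $k$ batches.

Each of the $r^2$ parts of the resulting certificate is $1/(km)$ times a doubly stochastic image of the source or target envelope values. By majorization, and after integrating over the data,

$$
\|\widetilde h^k-\overline h\|_q\le\frac K{km}\Big(\Big\|\sum_{l,s}\sigma_{ls}\phi(x_{i_{ls}})\Big\|_q+\Big\|\sum_{l,s}\sigma_{ls}\psi(y_{j_{ls}})\Big\|_q\Big), \tag{14}
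$$

where $i_{ls}$ and $j_{ls}$ are the sampled indices. Given the batches, the coefficients of the $\phi(x_i)$, divided by $km$, are independent, symmetric and bounded by $\widehat a_i$. The right side is therefore at most $K(\|\widehat a\|_{\xi,q}+\|\widehat b\|_{\xi,q})$.

Under (W) with uniform weights, draw an independent copy $I'$ of each source or target batch $I$. Pair $I\setminus I'$ with $I'\setminus I$ uniformly at random. Condition on the intersections and the unordered pairs. The choices of which member of each pair lies in $I$ are then independent fair coins, and each coin controls one slot.

The estimator and its copy have the same conditional mean. Hence $\|\widetilde h^k-\overline h\|_q$ is at most twice the norm of the deviation from that conditional mean. Lemma 5, applied to the coins, gives (14) again. This proves (ii) for flat batches.

**Arbitrary batches.** Symmetrization over the $k$ batches and the bound $0\le h\le\Lambda$ give

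$$
\|\widetilde h^k-\overline h\|_q\le\frac Kk\Big\|\sum_l\sigma_l\big(\mu_{w^l}(\phi)+\nu_{w'^l}(\psi)\big)\Big\|_q .
$$

By Jensen's inequality, we may replace each batch average by one point drawn according to the batch weights. These indices are independent, with laws $a$ and $b$. We obtain (14) with $m=1$, which proves (iii).

**The variance under (W).** It remains to prove (3) for $q=2$ and $h=W^\varepsilon$. By the Efron–Stein inequality,

$$
\|\widetilde h^k-\overline h\|_2^2\le\frac1k\,\mathbb E\big[\operatorname{Var}_wh+\operatorname{Var}_{w'}h\big].
$$

Also $\mathbb E|\widehat a|_2^2\ge\mathbb E|w|_2^2/k$. By symmetry it suffices to show that

$$
\mathbb E\operatorname{Var}_wh\le K\,\mathbb E|w|_2^2\;\mathbb E\xi^2. \tag{15}
$$

Fix the data and $\nu=\nu_{w'}$. For an index set $A$, let $\mu^A=\sum_{i\in A}a_i\delta_{x_i}/a(A)$ and $f(A)=W^\varepsilon(\mu^A,\nu)$. Set $f(A)=0$ if $a(A)=0$. We first show that

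$$
\operatorname{Var}f(I)\le2\,\mathbb E\sum_{i\in I}\big(f(I)-f(I\setminus i)\big)^2. \tag{16}
$$

Consider the walk on $j$-subsets that deletes a uniform element and then adds a uniform absent one. Its spectral gap is at least $1/j$ (Diaconis and Shahshahani, 1987). Thus, for a uniform $j$-subset $A$ and any functions $H,H^-$,

$$
\operatorname{Var}H(A)\le\mathbb E\sum_{i\in A}\big(H(A)-H^-(A\setminus i)\big)^2 .
$$

Given the first sampled index $i_*$, this bounds the conditional variance of $f(I)$ by the terms $i\ne i_*$ of (16).

Next draw an independent copy $i_*'$, and obtain $I'$ from $I$ by transposing $i_*$ and $i_*'$. Either $I'=I$ or $I'\setminus i_*'=I\setminus i_*$. Therefore

$$
\operatorname{Var}\mathbb E[f(I)\,|\,i_*]\le\tfrac12\mathbb E\big(f(I)-f(I')\big)^2\le2\,\mathbb E\big(f(I)-f(I\setminus i_*)\big)^2 .
$$

This proves (16).

Now fix $I$ with weights $w$, and take $G=G_\nu$ without truncation. Suppose $w_i<1$. By (9) and Lemma 9(b), $W^\varepsilon(\cdot,\nu)$ is convex. It is also nonnegative, so

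$$
f(I)-f(I\setminus i)\le w_i\big(\phi(x_i)+\nu(\psi)\big).
$$

In the other direction, (9) and (11) with $T=\{i\}$ give

$$
f(I\setminus i)-f(I)\le w_i\big(\mu^{I\setminus i}(\phi)+\mu^I(\phi)+\nu(\psi)+\phi(x_i)+e_i^w(x_i)\big).
$$

If $w_i=1$, then $f(I\setminus i)=0$ and the first bound controls the absolute difference.

Over the data, every term in the parentheses except $e_i^w(x_i)$ has $L^2$ norm at most $\|\xi\|_2$. For the remaining term, condition on the targets. Apply Lemma 8 to the positive entries of $w$, with $g_i=g_i'=e_i^w$ and with $\xi$ distributed as $\psi$ under $\nu$. Its assumptions hold by Lemma 9 and (10). It gives

$$
\mathbb E_X\sum_iw_i^2\,e_i^w(x_i)^2\le256\,|w|_2^2\,\nu(\psi^2).
$$

Averaging and using (16) proves (15). The proof of Theorem 1 is complete. ∎

### A.6 Explicit rates and other kernels

**Proof of Corollary 3.** We use two forms of Rosenthal's inequality for independent variables (Boucheron et al., 2013, Chapter 15):

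$$
\Big\|\sum_iZ_i\Big\|_q\le K\sqrt q\Big(\sum_i\mathbb EZ_i^2\Big)^{1/2}+Kq\Big(\sum_i\mathbb E|Z_i|^q\Big)^{1/q}\qquad(\mathbb EZ_i=0,\ q\ge2),
$$

$$
\Big\|\sum_iZ_i\Big\|_r\le K\sum_i\mathbb EZ_i+Kr\Big(\sum_i\mathbb EZ_i^r\Big)^{1/r}\qquad(Z_i\ge0,\ r\ge1).
$$

By Theorem 1, we must bound the average of $N$ sampled values of the array $(\sigma_i\xi_i)_i$. Uniform sampling without replacement is dominated in convex order by sampling with replacement (Hoeffding, 1963, Theorem 4). We may therefore take the $N$ indices to be independent with law $a$.

Conditioning on the array bounds the $L^q$ norm of this average by

$$
\|a\|_{\xi,q}+K\sqrt{q/N}\,\Big\|\sum_ia_i\xi_i^2\Big\|_{q/2}^{1/2}+KqN^{1/q-1}\|\xi\|_q .
$$

The two Rosenthal inequalities also give

$$
\|a\|_{\xi,q}\le K\big(\sqrt q\,|a|_2\|\xi\|_2+q\,|a|_q\|\xi\|_q\big),\qquad\Big\|\sum_ia_i\xi_i^2\Big\|_{q/2}\le K\big(\|\xi\|_2^2+q\,\tau^{1-2/q}\|\xi\|_q^2\big).
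$$

Each of $|a|_q$, $N^{1/q-1}$ and $N^{-1/2}\tau^{1/2-1/q}$ is at most $v^{1/q}\tau^{1-2/q}$. The same bounds hold for $b$, which proves (a).

If $\xi\le M$, Hoeffding's inequality bounds the norm of the same average by $KM\sqrt q\,(|a|_2+N^{-1/2})$. Under the assumption of (c), the weighted arithmetic–geometric mean inequality gives

$$
q^{1+\theta}v^{1/q}\tau^{1-2/q}\le q^{2(1+\theta)/q}\big(\sqrt v+q^{1+\theta}\tau\big)\le K_\theta\big(\sqrt v+q^{1+\theta}\tau\big).
$$

Markov's inequality with an even $q\in[t,t+2]$ now proves (b) and (c).

For (d), replace $c$ by $c\wedge(\phi\wedge L+\psi\wedge L)$. This changes the centered estimator by at most $2\alpha((\phi-L)_+)+2\beta((\psi-L)_+)$ in $L^1$. By Theorem 1(ii), the truncated estimator has variance at most $KL^2(\mathbb E|\widehat a|_2^2+\mathbb E|\widehat b|_2^2)$. Passing to the limit along the sequence and then letting $L\to\infty$ proves sufficiency.

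Necessity follows from the two examples in Proposition 2 with $\zeta=1$. Their estimators are bounded, so convergence in $L^1$ implies convergence in $L^2$. ∎

**Proof of Theorem 4.** Treat the three terms of $S^\varepsilon$ separately. Sum (13) over the slots occupied by each data point, and average over all batches. This gives a certificate, with respect to the $2n$ data points, for the complete averages of $\Lambda$ and $\Lambda-h$.

This certificate is a sum of at most 16 vectors of the form $(\sum_j\Pi_{ij}E_j)_i$. Here $\Pi$ is a data-dependent coupling whose marginals are each $a$ or $b$, and $E$ lists the corresponding envelope values.

Let $\lambda=\max(|a|_\infty,|b|_\infty)$. Since $E\le u+(E-u)_+$ for every $u\ge0$, any $j$ entries of such a vector sum to at most $\omega(j\lambda)+R_X+R_Y$. Lemmas 5, 6 and 7 give

$$
\|\overline h-\mathbb E\overline h\|_q\le K\big(\|u_{n_0}\|_{\xi,q}+\|a\|_{\xi,q}+\|b\|_{\xi,q}\big).
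$$

If $\xi\le M$, the entries are also at most $Ma_i$ or $Mb_i$. Lemma 5 then gives the bound $KM\sqrt q\,(|a|_2+|b|_2)$ directly.

The bounds on $\widetilde h^k-\overline h$ for flat and for arbitrary batches in A.5 were proved for all these kernels. Finally, $|u_{n_0}|_2^2=|u_{n_0}|_\infty\le\tau$ and $v\le3\tau$. The explicit rates now follow as in Corollary 3. ∎
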